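# Reweighting the Adaptive Lasso When the Variance Function Has a Zero: An Exact Error Recursion and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weighted adaptive Lasso divides each residual by a standard deviation fitted in a preliminary step. We ask what this operation, and its repetition on the same data, does when the standard deviation is $c|x^T\beta|^\gamma$ with $1/2\le\gamma\le1$. For Gaussian covariates and errors and a growing number of active variables, the error follows an explicit scalar recursion. If $\gamma<1$, one reweighting worsens the rate of convergence, and for $1/2<\gamma<1$ repeated reweighting destroys consistency. If $\gamma=1$, each cycle multiplies a small angular error by the coefficient of variation $c$. The iteration improves geometrically for $c<1$, while for $c>1$ its relative error tends to $\sqrt{c^2-1}$.

Keywords: adaptive Lasso, estimated weights, heteroscedasticity, iteratively reweighted least squares, phase transition.

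Mathematics Subject Classification: primary 62J05; secondary 62J07.

## 1. INTRODUCTION

When the variance of a response depends on its mean, one usually fits the model without weights, computes weights from the fitted values, and fits again. In regular models one such cycle is asymptotically as good as knowing the variances (Jobson and Fuller (1980)). Further cycles matter only to second order (Carroll et al. (1988)).

Wagener and Dette (2013) carried the first conclusion over to the adaptive Lasso of Zou (2006) in high dimensions. Their weighted estimator has the oracle property if the number $k$ of active variables satisfies $k^5/n\to0$ and the variance function is bounded away from zero. Sharpnack and Kolar (2014) obtained related results for a separately parametrized variance. However, the first two simulation models of Wagener and Dette have standard deviations proportional to $|x^T\beta|^{1/2}$ and $|x^T\beta|$, which vanish inside the design.

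With known variances, such zeros can make weighted least squares converge faster than $n^{-1/2}$ (see Sarantsev (2026)). The closest work on estimated weights is Baby et al. (2023). For the standard deviation $|x^T\beta|$ they reach the error $n^{-1/2}+k/n$, up to logarithms, by adding a tuned floor to the fitted variances and using new observations in every cycle.

Exact error recursions for other iterative methods were derived under sample splitting by Chandrasekher et al. (2023) and Kaushik et al. (2024). Celentano et al. (2025) allow the data to be reused, but require Lipschitz or smooth updates, which excludes unbounded weights. Convergence failures of reweighting with an identity link are known in practice (Marschner (2011)).

It does not seem to have been asked what the unmodified estimator does in these models, or whether its output should be fed back as the next preliminary estimate. We show that the angle $\theta_m$ between the $m$th iterate and the true parameter obeys

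$$\tan\theta_{m+1}=(1+o_P(1))\,\kappa_n\sin^\gamma\theta_m \tag{1.1}$$

with an explicit factor $\kappa_n$. For $\gamma>1/2$ the limit of $\kappa_n$ involves neither $n$ nor $k$, so the sample size affects the new error only through the old one. The weights are not truncated, the sample is not split, and the number of cycles may grow with $n$.

Section 2 defines the estimators. Section 3 treats one cycle and Section 4 the iteration. Section 5 returns to the two simulation models, and Section 6 contains the proofs.

## 2. PRELIMINARIES

Consider the model

$$Y_i=x_i^T\beta_0+\sigma(x_i,\beta_0)\varepsilon_i,\qquad \sigma(x,\beta)=c|x^T\beta|^\gamma,\qquad i=1,\dots,n, \tag{2.1}$$

with fixed $c>0$ and $\gamma\in[1/2,1]$. Only the first $k=k_n$ of the $p=p_n$ coordinates of $\beta_0$ are nonzero. We write $\beta(1)$, $x_i(1)$ and $X(1)$ for the corresponding parts of a parameter, a row and the design matrix.

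Given an estimator $\tilde\beta$, define

$$\widehat\beta^{(m+1)}=\operatorname{argmin}_\beta\Big[\sum_{i=1}^n\Big(\frac{Y_i-x_i^T\beta}{\sigma(x_i,\widehat\beta^{(m)})}\Big)^2+\lambda_n\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|}\Big], \tag{2.2}$$

where $\beta_j$ is held at zero if $\tilde\beta_j=0$. The starting value $\widehat\beta^{(0)}=\widehat\beta_{\rm lse}$ is defined in the same way with $\sigma\equiv1$. Thus $\widehat\beta^{(1)}=\widehat\beta_{\rm wlse}$ is the estimator of Wagener and Dette (2013). A fitted value that is exactly zero is replaced by $n^{-2}$ in the weights; this affects none of the bounds below.

Let $T\sim\mathcal N(0,1)$ and $\mu=\mathrm E|T|^{2\gamma}$. Define $\Delta=\Delta_n>0$ and the function $h$ by

$$h(t)=\frac{\Delta^{2\gamma}}{\Delta^{2\gamma}+|t|^{2\gamma}},\qquad n\,\mathrm Eh(T)=k, \tag{2.3}$$

and put

$$\chi_n=\frac{\mathrm Eh(T)^2}{\mathrm Eh(T)},\qquad \kappa_n^2=c^2\mu\,\frac{\chi_n}{1-\chi_n},\qquad e_0=c\sqrt{\mu k/n}.$$

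Suppose that $k/n\to0$. Substituting $t=\Delta x$ and integrating by parts gives $\chi_n\to1-1/(2\gamma)$ for $\gamma>1/2$. For $\gamma=1/2$ the same substitution gives $\chi_n\sim1/\log(n/k)$. Hence

$$\kappa_n^2\to(2\gamma-1)c^2\mu\quad(\gamma>1/2),\qquad \kappa_n^2\sim\frac{c^2\sqrt{2/\pi}}{\log(n/k)}\quad(\gamma=1/2). \tag{2.4}$$

For $\gamma=1$ one has, more precisely, $\kappa_n=c+O(k/n)$. Throughout, $\ell=\log n$.

## 3. WEIGHTED ADAPTIVE LASSO

We work under the following conditions.

(i) The vectors $x_i(1)$ are independent $\mathcal N(0,\Gamma)$, the eigenvalues of $\Gamma$ are bounded away from zero, and $\beta_0(1)^T\Gamma\beta_0(1)=1$.

(ii) The vector $\varepsilon$ is $\mathcal N(0,I_n)$ and independent of $X$.

(iii) With probability tending to one, $\tilde\beta_j=0$ for all $j>k$, and $\tilde\beta$ coincides with a function of $X$, of $X(1)^TY$ and of variables independent of the data.

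(iv) The deterministic tuning parameter satisfies $\mathbb P(0\le\lambda_n<\min_{j\le k}|\tilde\beta_j|)\to1$.

Norms and angles of parameters refer to the inner product given by $\Gamma$. The normalization in (i) is a choice of units. For another fixed value of $\|\beta_0\|$, replace $c$ by $c\|\beta_0\|^{\gamma-1}$ and read all errors as relative errors.

Condition (iii) holds for a sign consistent Lasso with deterministic tuning (see Wainwright (2009)), which agrees with the Lasso computed from $X(1)$ alone. It also holds for a least squares refit after any consistent selection rule. The dimension $p$ is restricted only through (iii).

Condition (iv) keeps the shrinkage small, so the effects below are caused by the weights and not by selection errors or penalty bias. The case $p=k$, $\lambda_n=0$ is classical iteratively reweighted least squares.

**Theorem 3.1.** *Assume* (i)–(iv). *There is a constant $K$ such that, if $\ell^K\le k\le n\ell^{-K}$, then*

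$$\|\widehat\beta_{\rm lse}-\beta_0\|=(1+o_P(1))\,e_0,\qquad \|\widehat\beta_{\rm wlse}-\beta_0\|=(1+o_P(1))\,\kappa_ne_0^\gamma .$$

For $\gamma=1$, weighting multiplies the error by $c$. For $\gamma<1$ it replaces the rate $(k/n)^{1/2}$ by $\kappa_n(k/n)^{\gamma/2}$, which is slower, although the variance model is correct.

**Remark 3.1.** Informally, an observation with fitted value $t$ has leverage $h(t)$, and (2.3) says that the leverages sum to $k$. For $\gamma>1/2$ the fit therefore rests on about $k$ observations with fitted values of order $k/n$. Their true means are of the much larger order $\sin\theta_m$, so their noise is of order $\sin^\gamma\theta_m$. With about one observation per parameter, this noise is not averaged out.

## 4. ITERATED WEIGHTED ADAPTIVE LASSO

Let $\theta_m$ be the angle between $\widehat\beta^{(m)}$ and $\beta_0$, and define

$$e_{m+1}=\kappa_n\bigg(\frac{e_m}{\sqrt{1+e_m^2}}\bigg)^{\gamma}. \tag{4.1}$$

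**Theorem 4.1.** *Assume* (i)–(iv) *and fix $q\ge1$. There is a constant $K$ with the following property. Suppose that $\ell^K\le k\le n^{1/3}\ell^{-K}$. Let $M_n$ be the largest integer $m\le\ell^q$ such that $e_j\ge\ell^Kk^2/n$ for all $j<m$. Then for every $\delta>0$, with probability tending to one, the inequalities*

$$\Big|\frac{\tan\theta_m}{e_m}-1\Big|\le\delta,\qquad \Big|\,\|\widehat\beta^{(m)}-\beta_0\|-e_m\Big|\le\delta e_m+\frac{\ell^{K/4}}{\sqrt n}$$

*hold simultaneously for $0\le m\le M_n$.*

**Corollary 4.1.** *Take $q=2$ in Theorem* 4.1.

(a) *If $\gamma=1$ and $c\le1$, then $\tan\theta_m=(1+o_P(1))\,c^{m+1}\sqrt{k/n}$ uniformly in $m\le M_n$. If $c<1$, then $M_n=O(\log n)$ and*

$$\theta_{M_n}=O_P(\ell^Kk^2/n),\qquad \|\widehat\beta^{(M_n)}-\beta_0\|=O_P\big(\ell^K(n^{-1/2}+k^2/n)\big).$$

*In the following three cases $M_n=\lfloor\ell^2\rfloor$.*

(b) *If $\gamma=1$ and $c>1$, then $\|\widehat\beta^{(M_n)}-\beta_0\|\xrightarrow{P}\sqrt{c^2-1}$.*

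(c) *If $1/2<\gamma<1$, then $\|\widehat\beta^{(M_n)}-\beta_0\|$ converges in probability to the positive root $e$ of*

$$e^{2-2\gamma}(1+e^2)^\gamma=(2\gamma-1)c^2\mu .$$

(d) *If $\gamma=1/2$, then $\log(n/k)\,\|\widehat\beta^{(M_n)}-\beta_0\|\xrightarrow{P}c^2\sqrt{2/\pi}$.*

**Remark 4.1.** The multiplicative noise model of Baby et al. (2023) is the critical case $\gamma=c=1$. Part (a) shows that without their floor the iteration gains nothing there. For $c<1$ and $k\le n^{1/4}$, their order of error is reached, up to logarithms, with neither a floor nor sample splitting.

**Remark 4.2.** The proof needs different cycles to put their large weights on different observations. This is the source of the level $k^2/n$, and we make no claim below it. Normality of the covariates and of the errors is also used in the proof.

## 5. TWO EXAMPLES

The variance function of model (b) in Wagener and Dette (2013) has $\gamma=1$ and $c=1/4$. Asymptotically their estimator has one sixteenth of the squared error of the unweighted one. Each further cycle, up to $M_n$, divides the squared angle by sixteen again. With $c=2$ in place of $1/4$, the same procedure doubles the error at first and ends at distance $\sqrt3\,\|\beta_0\|$ from the truth.

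Their model (a), read with an absolute value, has $\gamma=1/2$. Here the weighted estimator has an error of order $(k/n)^{1/4}/\sqrt{\log(n/k)}$. After a fixed number $m$ of cycles the order is $(k/n)^{2^{-m-1}}$, up to logarithms.

These statements are asymptotic. The simulations in that paper use $n=100$ and $k=15$, far from the present regime, and show a gain from weighting in model (a). Theorem 3.1 shows that under (i)–(iv) such a gain is eventually reversed.

## 6. APPENDIX: PROOFS

The difficulty is that the weights change completely when the preliminary estimate moves by about $k/n$, and this estimate depends on all the data. We first show that most directions in every small neighborhood behave like a direction chosen independently of the design. We then show that each iterate contains enough new noise to be such a direction.

### 6.1. Notation and Properties of the Design

After changing $\tilde\beta$ on an event of vanishing probability, (iii) and (iv) hold surely. We drop the inactive coordinates and whiten. Then $x_i\sim\mathcal N(0,I_k)$, norms are Euclidean, $\|\beta_0\|=1$, and every subgradient of the penalty has norm at most $C\sqrt k$.

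Put $\tau_i=x_i^T\beta_0$, $\sigma_i=c|\tau_i|^\gamma$ and $\Sigma=\operatorname{diag}(\sigma_i)$. For weights $w$ write $\langle y,y'\rangle_w=\sum w_iy_iy_i'$ and $\|y\|_w^2=\langle y,y\rangle_w$. Products of vectors are componentwise, and $X_A$ consists of the rows of $X$ indexed by $A$.

Constants $C$ depend only on $c,\gamma,q$ and the bound in (i); for Theorem 3.1 take $q=1$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le\ell^CB$ for large $n$. Let $L=\ell^{K/50}$. Choose $K$ so large that $\ell^q$ and each of the finitely many hidden factors $\ell^C$ below is at most $L^{1/100}$. In both theorems $L^{50}\le k\le nL^{-50}$, and (2.3) gives

$$k/n\lesssim\Delta\le Ck/n,\qquad 1\lesssim\kappa_n\le C.$$

For a unit vector $u$, let $\rho=\rho(u)$ be the sine of its angle with $\beta_0$. Put $t_i=x_i^Tu$ and $z_i=x_i-t_iu$, and let $Z$ have rows $z_i^T$. Define

$$w_i=\Big(\frac{\Delta}{|t_i|}\Big)^{2\gamma},\quad h_i=\frac{w_i}{1+w_i},\quad \bar h_i=\min\Big(1,\frac{\Delta}{|t_i|}\Big),\quad \tilde w_i=\min(w_i,L).$$

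Then $h_i\le\bar h_i^{2\gamma}\le\bar h_i$ and $h_i\le\tilde w_i\le2Lh_i$. Functions of $u$ are extended to $\beta\ne0$ through $u=\beta/\|\beta\|$.

Besides Gaussian concentration for norms and quadratic forms, we use three tools.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)).
- A centered martingale with increments bounded by $B$ and total conditional variance at most $v$ exceeds $x$ with probability at most $\exp\{-x^2/(2v+2Bx)\}$ (Freedman (1975)).
- If $\xi$ is normal with standard deviation at least $d$, where $d\le n$, then bounding its density gives

$$\mathrm E\min(1,\Delta/|\xi|)\lesssim\Delta/d. \tag{6.1}$$

**Lemma 6.1.** *With probability tending to one the following hold, simultaneously for all unit vectors $u$.*

(a) *For every $A$, $\|X_A\|_{\rm op}^2\le C(k+|A|\ell)$. If $|A|\le k/\ell^2$, the spectrum of $X_AX_A^T$ lies in $[k/2,2k]$. Moreover,*

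$$\|X^TX/n-I_k\|_{\rm op}\le\frac1\ell,\quad \max_i|\tau_i|\le2\sqrt\ell,\quad \sum_i\frac1{|\tau_i|}\le n\ell^2,\quad \#\{i:|\tau_i|\le\ell^{-2}\}\le\frac n{\ell^2}.$$

(b) $\sum\bar h_i+\|\sum\bar h_ix_ix_i^T\|_{\rm op}\lesssim k$.

(c) $\|ht\|^2+\|ht\|_w^2\lesssim k\Delta^{2\gamma}$ *and* $\|Z^T(ht)\|\lesssim k\Delta^\gamma$.

(d) *If $\rho\ge\Delta$ and $a\perp u$, then $\sum h_i^2\min(1,\sigma_i^2\rho^{-2\gamma})(x_i^Ta)^2\gtrsim k\|a\|^2$.*

*Proof.* Part (a) follows from the singular value bound, a union bound over $A$, and elementary estimates for independent normal variables. For the other parts we use $n^{-3}$-nets, which have $e^{Ck\ell}$ points. Passing to a net point changes an inner product with $x_i$ by at most $n^{-2}$. Failure probabilities of $e^{-k\ell^2}$ at fixed points therefore suffice.

(b) The Chernoff bound gives $\#\{i:|t_i|\le2^j\Delta\}\le C2^jk\ell^2$ for $0\le j\le C\ell$. Combine this with (a) and $\bar h_i\le\sum_j2^{1-j}I\{|t_i|\le2^j\Delta\}$.

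(c) The first quantity equals $\Delta^{2\gamma}\sum h_i|t_i|^{2-2\gamma}$, and $\sum h_i|t_i|^{2-2\gamma}\le\sum h_i+\Delta^{2\gamma}\|t\|^2\lesssim k$. For fixed $u$ and given $t$, the vector $Z^T(ht)$ is $\|ht\|$ times a standard normal vector in $u^\perp$. Its norm exceeds $2\ell\sqrt k\|ht\|$ with probability at most $e^{-k\ell^2}$. Since $t\mapsto th(t)$ is $1$-Lipschitz, the bound extends from the net.

(d) Fix unit vectors $a\perp u$. Given $t_i$, each of the events $|\tau_i|<\rho/4$ and $|x_i^Ta|<1/4$ has probability below $1/5$. Hence, except with probability $e^{-k\ell^3/C}$, at least $k\ell^3/C$ indices avoid both events and satisfy $|t_i|\le k\ell^3/n$. Each of them contributes $\gtrsim1$ to the sum, also at neighboring points. □

By (a), fewer than $k$ indices have $|t_i|>\ell$. The remaining rows have a Gram matrix with eigenvalues at least $n/4$, so

$$\lambda_{\min}\Big(\sum w_ix_ix_i^T\Big)\gtrsim n\Delta^{2\gamma}. \tag{6.2}$$

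Let $\check\beta^{(m)}$ be the unpenalized fit with the same weights as $\widehat\beta^{(m)}$. If $m=0$ or $\|\widehat\beta^{(m-1)}\|\le\ell$, the Karush–Kuhn–Tucker conditions give

$$\|\widehat\beta^{(m)}-\check\beta^{(m)}\|\lesssim\sqrt k/n\lesssim\Delta/\sqrt k. \tag{6.3}$$

### 6.2. Typical Directions

For $\rho(u)>0$ define

$$G=\Big(\frac1k\sum\tilde w_ix_ix_i^T+\frac{I_k}L\Big)^{-1},\qquad \varphi_i=\min\big(\tilde w_i^2\sigma_i^2\rho^{-2\gamma},\,L^2\tilde w_i\big),$$

$$F=\frac1{k^2}\sum\varphi_i\|Gx_i\|^2,\qquad N=\frac1k\sum\min(\tilde w_i,\sqrt{\tilde w_i}),\qquad \Psi(u)=|F-\kappa_n^2|+(N-\ell/2)_+ .$$

Rows with $\|x_i\|^2\notin[k/2,2k]$ are omitted from these sums. Such rows exist with probability at most $ne^{-k/C}$. The quantity $F$ is a regularized variance of the weighted fit, and $N$ controls the number of very large weights.

**Lemma 6.2.** (a) *We have $F\le L^3$. Replacing $\tilde w$ by $\tilde w'\in[0,L]^n$, with $\rho$ fixed, changes $\Psi$ by at most $CL^4k^{-1}\sum|\tilde w_i-\tilde w_i'|$.*

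(b) *On the event of Lemma* 6.1, *$|\Psi(u)-\Psi(u')|\lesssim L^6\|u-u'\|/\Delta$ whenever $\rho(u),\rho(u')\ge\Delta$.*

(c) *For nonrandom $u$ with $\rho\ge L\Delta$, $\mathrm E\Psi(u)\lesssim1/L$.*

*Proof.* (a) Let $B=k^{-1}\sum\varphi_ix_ix_i^T$. Then $F=k^{-1}\operatorname{tr}(GBG)$, $\|G\|_{\rm op}\le L$ and $B\preceq L^2G^{-1}$. Therefore $\|GBG\|_{\rm op}\le L^3$.

The partial derivatives of $F$ in $\varphi_i$ and $\tilde w_i$ are $k^{-2}\|Gx_i\|^2$ and $-2k^{-2}x_i^TG^2BGx_i$. They are bounded by $2L^2/k$ and $4L^4/k$. Finally, $\varphi_i$ is $2L^2$-Lipschitz in $\tilde w_i$, and the summands of $N$ are $1$-Lipschitz.

(b) We have $|\tilde w_i-\tilde w_i'|\le2L^2\Delta^{-1}(\bar h_i+\bar h_i')|x_i^T(u-u')|$. Apply (a), the Cauchy–Schwarz inequality and Lemma 6.1(b). The change of $\rho$ contributes at most $2L^3\|u-u'\|/\Delta$.

(c) This is the standard leave-one-out resolvent calculation (see Silverstein and Bai (1995)). Write $\tau_i=(\beta_0^Tu)t_i+\rho T_i$, where $T_i\sim\mathcal N(0,1)$ is independent of $t_i$. Since $h_i|t_i|\le\Delta$ and $h_i|t_i|^{2\gamma}\le\Delta^{2\gamma}$, we have $h_i\sigma_i^2\rho^{-2\gamma}\le C(1+T_i^2)$. By the same bounds, the averages

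$$\frac1k\sum h_i,\qquad \frac1k\sum h_i^2,\qquad \frac1k\sum h_i^2\sigma_i^2\rho^{-2\gamma}$$

have variances $O(1/k)$ and means $1$, $\chi_n$ and $c^2\mu\chi_n+O(\Delta/\rho)$.

Let $G_i$ be $G$ without row $i$. For $j=1,2$ put $g_j=\operatorname{tr}(G^j)/k$ and $g_{ji}=x_i^TG_i^jx_i/k$. Outside an event of probability $O(L^2/k)$, the following hold.

- The three averages are within $1/L$ of their means.
- All $|T_i|\le\ell$, so that $\varphi_i=\tilde w_i^2\sigma_i^2\rho^{-2\gamma}$.
- All $|g_{ji}-g_j|\lesssim L^2/\sqrt k$, by concentration and eigenvalue interlacing.

Insert $Gx_i=G_ix_i/(1+\tilde w_ig_{1i})$ into $\operatorname{tr}(GG^{-1})$, $\operatorname{tr}(G^2G^{-1})$ and $F$. This gives

$$1=\frac{g_1}L+\frac1k\sum\frac{\tilde w_ig_{1i}}{1+\tilde w_ig_{1i}},\qquad g_1=\frac{g_2}L+\frac1k\sum\frac{\tilde w_ig_{2i}}{(1+\tilde w_ig_{1i})^2},\qquad F=\frac1k\sum\frac{\varphi_ig_{2i}}{(1+\tilde w_ig_{1i})^2}.$$

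Let $H(g)=g/L+k^{-1}\sum\tilde w_ig/(1+\tilde w_ig)$. Because $\tilde w_i/(1+\tilde w_i)=h_i(1+O(1/L))$, we have $H(1)=1+O(1/L)$ and $H'(1)=1-\chi_n+O(1/L)\ge1/4$. Also, $H$ is increasing and $H'\ge H'(1)/4$ on $[0,2]$.

The first identity says that $H(g_1)=1+O(1/L)$, so $g_1=1+O(1/L)$. The second now gives $g_2=(1-\chi_n)^{-1}+O(1/L)$, and the third gives $F=\kappa_n^2+O(1/L)$. The exceptional event contributes $O(L^5/k)$ to $\mathrm E|F-\kappa_n^2|$.

Lastly, splitting at $|t_i|=\Delta$ gives $\mathrm EN\le C\log L\le\ell/2$, and $\operatorname{Var}N\le\sqrt L\,\mathrm EN/k$. □

Let $U\sim\mathcal N(0,I_k)$ be independent of $X$, and put

$$s=\frac{L^{13}\Delta}{\sqrt k},\qquad \mathcal M=\{\beta:\ 1/2\le\|\beta\|\le\ell,\ \rho(\beta)\ge L^{15}\Delta\},$$

$$\Phi(\beta)=\mathrm E_U\big[\Psi(\beta+sU)\,I\{\|U\|\le2\sqrt k\}\big].$$

**Lemma 6.3.** *With probability tending to one, $\sup_{\beta\in\mathcal M}\Phi(\beta)\lesssim1/L$.*

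*Proof.* Fix $\beta\in\mathcal M$. Lemma 6.2(c) gives $\mathrm E\Phi(\beta)\lesssim1/L$. By Lemma 6.2(a), deleting row $i$ changes $\Phi(\beta)$ by at most

$$D(x_i)=CL^5k^{-1}\,\mathrm E_U\big[\bar h_i(\beta+sU)I\{\|U\|\le2\sqrt k\}\big]\,I\{\|x_i\|^2\ge k/2\}.$$

Applying (6.1) in $U$ gives $\sup D\lesssim L^{-8}/k$. Applying it in $x_i$ gives $\mathrm ED\lesssim L^5/n$.

The Doob martingale of $\Phi(\beta)$ along the rows has increments bounded by $D(x_i)+\mathrm ED$. Its total conditional variance is at most $4n\sup D\cdot\mathrm ED\lesssim L^{-3}/k$. By Freedman's inequality, $\Phi(\beta)\le\mathrm E\Phi(\beta)+1/L$ except with probability $e^{-k\ell^2}$. An $n^{-3}$-net of $\mathcal M$ and Lemma 6.2(b) complete the proof. □

From now on $X$ lies in the events of Lemmas 6.1 and 6.3.

### 6.3. One Cycle

We reveal the errors gradually, in the manner of Bolthausen (2014). Let $f_i=\operatorname{sign}(\tau_i)|\tau_i|^{1-\gamma}$, and let $W_j$ be the weight matrix used for $\widehat\beta^{(j)}$. Let $P_m$ be the orthogonal projection onto the span of $f$ and the columns of $\Sigma W_jX$, $0\le j\le m$. Let $\mathcal F_{-1}$ be generated by the full design and the independent variables in (iii), and let $\mathcal F_m$ be generated by $\mathcal F_{m-1}$ and $P_m\varepsilon$.

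The estimator $\widehat\beta^{(m)}$ is determined by $X$, $W_m$, $\tilde\beta$ and $X^TW_mY$. By induction, $P_m$ is $\mathcal F_{m-1}$-measurable and $\widehat\beta^{(m)}$ is $\mathcal F_m$-measurable. Moreover, given $\mathcal F_m$, the vector $(I_n-P_m)\varepsilon$ is $\mathcal N(0,I_n-P_m)$.

Take $u=\widehat\beta^{(m)}/\|\widehat\beta^{(m)}\|$, $P=P_m$, $P^\perp=I_n-P$ and $J=\{i:w_i>\ell^8\}$. We call step $m\le\ell^q$ *regular* if the following hold.

(R1) $\beta_0^T\widehat\beta^{(m)}\ge1/2$ and $\|\widehat\beta^{(m)}\|\le\ell$. For all $i$, $|t_i-\tau_i|\le L\rho$ and $\bar h_i|\tau_i|\le\ell^3\rho$.

(R2) $\Psi(u)\le L^{-1/2}$.

(R3) $\sum\bar h_iP_{ii}\le L^2k\Delta/\rho$ and $|f^T\varepsilon|\le\ell\sqrt n$. For all $i$, $(P\varepsilon)_i^2\le(m+1)\ell^2P_{ii}$.

(R4) $\sum_{i\in J}1/|\tau_i|\le Lk/\rho$.

**Lemma 6.4.** *Let step $m$ be regular with $\rho\ge L^{20}\Delta$, and put $R=\kappa_n\rho^\gamma$. Given $\mathcal F_m$, with probability at least $1-1/n$,*

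$$\tan\theta_{m+1}=R\,(1+O(L^{-1/5})),\qquad |\beta_0^T\widehat\beta^{(m+1)}-1|\le Ln^{-1/2}+R/L. \tag{6.4}$$

*Proof. Step 1: the fit orthogonal to $u$.* By (R2), $N\le\ell$. Hence $|J|\le k/\ell^3$ and $\#\{i:w_i>L\}\le k\ell L^{-1/2}$.

Let $A=J$ or $A=J\cup\{i\}$. Since $|t_j|\le\Delta$ on $J$ and $|t_i|\le2L$, the matrix $Z_AZ_A^T=X_AX_A^T-t_At_A^T$ has eigenvalues at least $k/4$. Thus

$$\text{every }y_A\text{ equals }X_Aa\text{ for some }a\perp u\text{ with }\|a\|\le2\|y_A\|/\sqrt k. \tag{6.5}$$

Let $Sy$ minimize $\|y-Xa\|_w$ over $a\perp u$, and compare it with the vector that interpolates $y_J$. We have $h_i\ge1/2$ on $J$ and $w_i\lesssim h_i$ off $J$. Lemma 6.1(b) therefore gives the first of the bounds

$$\|y-XSy\|_w\lesssim\|y\|_h,\qquad \sqrt k\,\|Sy\|\lesssim\|XSy\|_h\lesssim\|y\|_h. \tag{6.6}$$

The others follow from Lemma 6.1(d) and $h\le w$. The same proof applies with $\tilde w$ in place of $w$.

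Put $\psi_i=h_i\sigma_i^2\rho^{-2\gamma}$ and $\omega_i=\psi_i+\bar h_i$. Since $\psi_i\le c^2(\bar h_i|\tau_i|/\rho)^{2\gamma}$, condition (R1) gives $\omega_i\lesssim1$ and $\omega_i\lesssim\Delta/\rho+L\bar h_i$. Let $\nu^2=L^4\Delta/\rho\le L^{-16}$. From (6.6), (R3) and $\operatorname{tr}P\lesssim k$ we obtain

$$\|S\Sigma y\|\lesssim\frac R{\sqrt k}\|y\|_\omega,\qquad \sum\omega_iP_{ii}+\|P\varepsilon\|_\omega^2\lesssim\frac{k\nu^2}L. \tag{6.7}$$

In particular $\|S\Sigma\|_{\rm op}\lesssim R/\sqrt k$, and both $\|S\Sigma P\|_F$ and $\|S\Sigma P\varepsilon\|$ are at most $\nu R/2$. Here $\|\cdot\|_F$ is the Frobenius norm.

*Step 2: its total variance.* We modify $S$ three times.

First replace $w$ by $\tilde w$, obtaining $S_1$. The maps $S$ and $S_1$ agree whenever $y-XS_1y$ vanishes on $\{i:w_i>L\}$. Their difference thus has rank at most $k\ell L^{-1/2}$, and $\|(S-S_1)\Sigma\|_F\lesssim RL^{-1/4}$.

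Next add the penalty $(k/L)\|a\|^2$, obtaining $S_2$. By Lemma 6.1(d), this multiplies $S_1$ on the left by a matrix within $\tilde O(1/L)$ of the identity.

Finally drop the constraint $a\perp u$, obtaining $S_3=k^{-1}GX^T\operatorname{diag}(\tilde w)$. This map agrees with $S_2$ whenever $S_3y\perp u$, so the difference has rank at most one.

As $2L\psi_i\le L^2$, the truncation in $\varphi_i$ is inactive and $S_3\Sigma^2S_3^T=\rho^{2\gamma}GBG/k$. This matrix has trace $\rho^{2\gamma}F$ and norm at most $\rho^{2\gamma}L^3/k$. Together with (R2), the three comparisons yield

$$\|S\Sigma\|_F=R\,(1+\tilde O(L^{-1/4})). \tag{6.8}$$

*Step 3: the component along $u$.* Partial regression gives

$$\check\beta^{(m+1)}-\beta_0=S\Sigma\varepsilon+\alpha(\varepsilon)(u-St),\qquad \alpha(y)=\frac{\langle t,\Sigma y-XS\Sigma y\rangle_w}{\|X(u-St)\|_w^2}. \tag{6.9}$$

By (6.2) the denominator is $\gtrsim n\Delta^{2\gamma}$. The identity $wt=ht+w(ht)$ shows that

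$$St=(Z^T\operatorname{diag}(w)Z)^{-1}Z^T(ht)+S(ht),$$

with the inverse taken on $u^\perp$. Hence $\|St\|\lesssim\Delta^\gamma$ by Lemma 6.1(c), (d) and (6.6).

By the same identity, the numerator of $\alpha(y)$ equals

$$(ht)^T\Sigma y-(Z^T(ht))^TS\Sigma y+\langle ht,\Sigma y-XS\Sigma y\rangle_w .$$

The last two terms are $\lesssim\sqrt k\,\Delta^\gamma R\|y\|_\omega$. For the first we use

$$\Big|\frac{h_it_i\sigma_i}{c\Delta^{2\gamma}}-f_i\Big|=\Big|\frac{t_i|\tau_i|^\gamma}{\Delta^{2\gamma}+|t_i|^{2\gamma}}-f_i\Big|\le\frac{CL^2\rho}{\max(|t_i|,\Delta)}=\frac{CL^2\rho\,\bar h_i}\Delta .$$

Indeed, if $|t_i|\ge2L\rho$, the ratio of the two terms is $1+O(L\rho/|t_i|)$ and $|f_i|\le L$. Otherwise each term is at most $C(L\rho)^{2-\gamma}/\max(|t_i|,\Delta)$.

The Cauchy–Schwarz inequality, Lemma 6.1(b) and $n\Delta\gtrsim k$ now give

$$|\alpha(y)|\lesssim|f^Ty|/n+L^2Rk^{-1/2}\|y\|_\omega. \tag{6.10}$$

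Because $P^\perp f=0$, the variable $\alpha(P^\perp\varepsilon)$ is conditionally centered normal with standard deviation $\lesssim L^2R/\sqrt k$.

*Step 4.* Let $\xi=S\Sigma P^\perp\varepsilon$. Combine (6.3) and (6.7)–(6.10) with Gaussian concentration. With conditional probability at least $1-1/n$,

$$\widehat\beta^{(m+1)}=\beta_0+\alpha u+\xi+r,\qquad |\alpha|\lesssim n^{-1/2}+L^{-6}R,\qquad \|r\|\le\nu R, \tag{6.11}$$

and also $\|\xi\|=R(1+\tilde O(L^{-1/4}))$ and $|\beta_0^T\xi|\lesssim R/\sqrt k$. The component of $\alpha u$ orthogonal to $\beta_0$ has norm $|\alpha|\rho\le R/L$. This proves (6.4). □

### 6.4. Preservation of Regularity

**Lemma 6.5.** *Let step $m$ be regular with $\rho\ge L^{20}k\Delta$, and let $V$ be the covariance matrix of $\check\beta^{(m+1)}$ given $\mathcal F_m$. Put $d_i=\min(\rho,|\tau_i|)^\gamma$ for $i\in J$ and $d_i=\rho^\gamma$ otherwise. Then $V$ has at most two eigenvalues below $s^2$, and $x_i^TVx_i\gtrsim d_i^2$ for all $i$.*

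*Proof.* By (R4), every $d_i\ge(L^{19}\Delta)^\gamma\ge\max(L^{19}\Delta,L^9\Delta^\gamma)$.

For $v\perp u$, let $a\perp u$ solve $\sum w_iz_iz_i^Ta=v$, and put $y_i=w_i\sigma_ix_i^Ta$. Then $v^T\xi=y^TP^\perp\varepsilon$. By Lemma 6.1(d), $\|y\|^2\gtrsim k\rho^{2\gamma}\|a\|^2$.

If $w_i\ge1$, then $\omega_i\ge1$. Otherwise $y_i^2/\omega_i\le4\rho^{2\gamma}h_i(x_i^Ta)^2$. It follows that $\sum y_i^2/\omega_i\lesssim\|y\|^2$. Since now $k\nu^2\le1$, (6.7) yields

$$\|Py\|\le\sum|y_i|\sqrt{P_{ii}}\le\Big(\sum\omega_iP_{ii}\Big)^{1/2}\Big(\sum y_i^2/\omega_i\Big)^{1/2}\le\|y\|/2 .$$

So $v^T\xi$ has standard deviation at least $\|y\|/2$.

For $a'\perp u$, split the sum $v^Ta'=\sum w_j(x_j^Ta)(x_j^Ta')$ into $J$ and its complement. This gives

$$|v^Ta'|\lesssim\|y\|\bigg[\Big(\sum_{j\in J}\frac{(x_j^Ta')^2}{\sigma_j^2}\Big)^{1/2}+\frac{\sqrt k\,\|a'\|}{\rho^\gamma}\bigg]. \tag{6.12}$$

Taking $a'=v$ gives $\|y\|\gtrsim L^{19}\Delta\|v\|/\sqrt k$. By (6.9), $v^TVv\ge s^2\|v\|^2$ for all $v$ orthogonal to $u$ and $St$. This proves the first assertion.

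Now take $v=z_i$. By (6.5), choose $a'$ with $x_i^Ta'=1$, $x_j^Ta'=0$ on $J\setminus\{i\}$, and $\|a'\|\le2/\sqrt k$. Then (6.12) shows that $x_i^T\xi=z_i^T\xi$ has standard deviation $\gtrsim d_i$.

The other random term in $x_i^T\check\beta^{(m+1)}$ is $\alpha(P^\perp\varepsilon)(t_i-x_i^TSt)$. Its standard deviation is

$$\lesssim L^2R\,(|t_i|/\sqrt k+\Delta^\gamma)\lesssim d_i/L^7,$$

because $|t_i|\le\Delta$ on $J$ and $|t_i|\le2L$ elsewhere. The triangle inequality gives the second assertion. □

**Lemma 6.6.** (a) *Under the assumptions of Lemma* 6.5, *with $m+1\le\ell^q$, step $m+1$ is regular with conditional probability at least $1-L^{-1/3}$.*

(b) *With probability tending to one, step $0$ is regular and satisfies* (6.4) *with $m=-1$ and $R=(1+o_P(1))e_0$.*

*Proof.* (a) Primes refer to step $m+1$, and all probabilities are conditional on $\mathcal F_m$. Let $\mathcal E$ be the event in Step 4 above, intersected with the event that all $x_i^T\xi$ and $((P'-P)\varepsilon)_i$ lie within $\ell$ standard deviations of zero. Then $\mathbb P(\mathcal E)\ge1-2/n$.

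On $\mathcal E$ we have $R/C\le\rho'\le2R$, and the first two bounds of (R1) hold. The last bound of (R3) follows from its predecessor by the Cauchy–Schwarz inequality, and the bound on $f^T\varepsilon$ is inherited.

*Conditions (R3) and (R4).* On $\mathcal E$, (6.3) gives $\bar h_i'\lesssim\min(1,\Delta/|x_i^T\check\beta^{(m+1)}|)$. By (6.1) and Lemma 6.5,

$$\mathrm E[\bar h_i'I_{\mathcal E}]\lesssim\Delta/d_i. \tag{6.13}$$

Let $J^*=\{i:\operatorname{Var}(x_i^T\xi)>\ell^2R^2\}$. Any $k$ of these variances sum to at most $Ck\ell R^2$, by Lemma 6.1(a) and (6.8). Hence $|J^*|<k$.

By (R4), $\sum_{i\in J}1/d_i\le\rho^{-\gamma}\sum_{i\in J}(1+\rho/|\tau_i|)\lesssim Lk/R$. The projection $P'$ is $\mathcal F_m$-measurable and has trace $\lesssim k$. Markov's inequality and (6.13) therefore give

$$\sum_i\bar h_i'\big(P_{ii}'+I\{i\in J\cup J^*\}\big)\le\frac{L^2k\Delta}{2R},\qquad \sum_{i\notin J}\frac{\bar h_i'}{|\tau_i|}\le\frac{Lk}{2R},$$

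except with probability $\tilde O(1/L)$.

The first inequality completes (R3). It also shows that $\bar h_i'\le1/L$ on $J\cup J^*$. As $\bar h_i'=1$ on $J'$, the sets $J$ and $J'$ are disjoint, and the second inequality gives (R4).

*Condition (R1).* Project (6.11) onto $\beta_0^\perp$ and use $|t_i-\tau_i\cos\theta_m|\le2L\rho$ and $\|r\|\le R/\sqrt k$. This gives

$$|t_i'-\tau_i|\le2|x_i^T\xi|+C\ell R .$$

The right side is $\lesssim R$, hence at most $L\rho'$, for all $i$. Outside $J^*$ it is at most $C\ell^2R$. Since $\bar h_i'\le1/L$ on $J^*$, in both cases

$$\bar h_i'|\tau_i|\le\Delta+\bar h_i'|t_i'-\tau_i|\le\ell^3\rho'.$$

*Condition (R2).* Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalues below $s^2$, and let $\zeta\sim\mathcal N(0,s^2\Pi)$ be conditionally independent of the errors. The vector $\beta^*=\check\beta^{(m+1)}+\zeta$ is normal with covariance at least $s^2I_k$. It thus has the law of $\beta+sU$ for a random $\beta$ independent of $U$.

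As $\Pi$ has rank at most two, $\|\zeta\|\le\ell s$ except with probability $1/n$. In that case, on $\mathcal E$, the ball of radius $2s\sqrt k$ about $\beta^*$ lies in $\mathcal M$. Lemma 6.3 and Markov's inequality give $\Psi(\beta^*)\le L^{-1/2}/2$, except with probability $\tilde O(L^{-1/2})$. Finally, by Lemma 6.2(b) and (6.3),

$$|\Psi(\widehat\beta^{(m+1)})-\Psi(\beta^*)|\lesssim L^{19}/\sqrt k\le L^{-6}.$$

(b) Given $\mathcal F_{-1}$, the vector $\xi=\check\beta^{(0)}-\beta_0$ is centered normal with covariance $V=(X^TX)^{-1}X^T\Sigma^2X(X^TX)^{-1}$. By Lemma 6.1(a), its eigenvalues are at most $C\ell/n$. They are also $\gtrsim1/n$, as one sees by deleting the rows with $|\tau_i|\le\ell^{-2}$. In particular they exceed $s^2$. Further,

$$R^2:=\operatorname{tr}V=\sum\sigma_i^2\|(X^TX)^{-1}x_i\|^2=(1+o_P(1))e_0^2 .$$

By (6.3), the decomposition (6.11) holds with $\alpha=0$ and $\|r\|\le R/\sqrt k$. This gives (6.4).

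Now repeat the proof of (a) with $P=0$, $J=J^*=\emptyset$ and $d_i=R$. The bound $\bar h_i'\le1/L$ on $J\cup J^*$ is vacuous, and the rest needs only $R\ge L^{20}\Delta$, which holds. Lastly, $|f^T\varepsilon|\le\ell\sqrt n$ with probability tending to one, since $\|f\|^2\le3n$. □

### 6.5. Proof of Theorem 3.1

Lemma 6.6(b) gives the first assertion. It also shows that step $0$ is regular with $\rho=(1+o_P(1))e_0\ge L^{20}\Delta$. Lemma 6.4 then gives the second assertion, because $R=\kappa_n\rho^\gamma\gtrsim\sqrt{k/n}$ implies $Ln^{-1/2}=o(R)$. □

### 6.6. Proof of Theorem 4.1 and Corollary 4.1

As a function of $\log e_m$, the logarithm of the right side of (4.1) has derivative $\gamma/(1+e_m^2)\in(0,\gamma]$. As long as (6.4) holds, therefore,

$$|\log(\tan\theta_m/e_m)|\le|\log(\tan\theta_0/e_0)|+CmL^{-1/5}.$$

The right side is $o_P(1)$ uniformly in $m\le\ell^q$. For $m<M_n$ this ensures that $\sin\theta_m\ge e_m/C\ge L^{20}k\Delta$. Lemmas 6.4 and 6.6 thus apply inductively, with total failure probability at most $2\ell^qL^{-1/3}+o(1)\to0$. This proves the first inequality of the theorem. The second follows from it and the second part of (6.4).

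For $\gamma=1$ we may replace $\kappa_n$ by $c$ over $\ell^2$ steps, at a relative cost of $O(\ell^2k/n)$. The recursion is then linear in $e_m^{-2}$, with solution

$$e_m^{-2}=c^{-2m}e_0^{-2}+\sum_{j=1}^mc^{-2j}.$$

This gives parts (a) and (b) of the corollary.

For $\gamma<1$ the recursion is increasing and is a $\gamma$-contraction in $\log e_m$, and $e_1>e_0$. So $e_m$ increases to the unique positive solution of $e^{2-2\gamma}(1+e^2)^\gamma=\kappa_n^2$. The logarithmic distance to this solution after $m$ steps is $O(\gamma^m\ell)$. Parts (c) and (d) now follow from (2.4). □
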